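# WRFMR with a Constant Weight: Cycles, Chaos and a One-Rest-Point Criterion for the Mean Dynamics of Two Cooperative Agents

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The WRFMR algorithm of Liu, Zhang and Wang modifies frequency-based independent learning in two ways. It divides the success frequencies by their sum, and it subtracts a weighted action probability. With either modification alone, the mean dynamics converge. We ask what the two can do together. Fix a constant weight $\beta\in(0,1/2)$ and a smooth vector field with nondegenerate zeros on a closed connected manifold. We consider two-agent games with common rewards 0 and 1. We prove that the field can be approximated arbitrarily well, up to coordinates and time scale, on a normally attracting manifold of fully mixed strategies of such a game **if and only if it has at most one zero**. The manifold can be made to attract the prescribed initial state $Q=0$. In particular, the mean dynamics can approach a limit cycle or a hyperbolic chaotic attractor while every action stays in play. For small, well-separated learning rates, the sampled algorithm follows this behavior for exponentially many plays with high probability. The games are large and depend on the weight, the field and the accuracy.

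**INDEX TERMS** Multi-agent reinforcement learning, cooperative repeated game, relative frequency, invariant manifold, chaos.

## I. INTRODUCTION

Independent learners in a cooperative task receive a common reward without seeing each other's actions. One family of such learners scores an action by how often it has produced the maximal reward. The weighted relative frequency of obtaining the maximal reward (WRFMR) [1] belongs to this family and makes two modifications. The frequencies are divided by their sum, to speed up early learning. The action probability, multiplied by a weight $\beta$, is subtracted, to regulate exploration. Liu, Zhang and Wang prove that for $\beta<1/2$ the optimal joint actions are locally stable, provided that no two of them share a component.

Both modifications look harmless. The first multiplies all scores of an agent by one positive number, and the second adds the gradient of a concave function. With either one alone, the mean dynamics climb a potential and converge. We ask whether this remains true when both are used and, if it does not, which long-run behaviors become possible.

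We concentrate on attractors on which every action has positive probability. An agent updates an estimate only when it plays the action, so it is on these attractors that all estimates stay accurate.

The article makes three contributions. First, the fully mixed rest points of a two-agent game form a connected set (Theorem 1). Second, this is the only obstruction: a flow with nondegenerate rest points can be approximately reproduced on a fully mixed, normally attracting manifold exactly when it has at most one rest point (Theorem 2). This holds for every constant $\beta\in(0,1/2)$, with two agents, rewards 0 and 1, and the initialization of [1]. Third, the sampled algorithm inherits the behavior for exponentially many plays when its learning rates are small and well separated (Theorem 3).

Our games have many actions, and their optimal joint actions share components. The results therefore do not conflict with the theorem of [1].

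Section II discusses earlier work, and Section III fixes the terminology. Section IV analyzes the mean dynamics. Section V treats the sampled algorithm, and Section VI concludes.

## II. PREVIOUS WORK

Frequencies of the maximal reward are used in FMQ [2] and FMRQ [3]. The analyses in [1] and [3] concern the stability of rest points. We know of no earlier example of a periodic or chaotic attractor for the mean dynamics of WRFMR.

In common-payoff games, replicator dynamics and their regularized versions have Lyapunov functions [4], [5]. Chaos in potential games is known for large discrete steps [6], [7], and non-convergence of regret matching is studied in [8]. A related effect occurs in population genetics, where selection and recombination together produce cycles and chaos [9], [10].

The closest result is that of Andrade, Frongillo and Piliouras [11]. They approximate arbitrary flows, over finite times and on a subspace, by replicator dynamics in general matrix games. They later prove Turing completeness [12]. Their games are not cooperative. Moreover, replicator learning by separate agents has no asymptotically stable set of fully mixed strategies [13], and the symmetric chaotic set in [14] is transversally unstable. Table 1 summarizes the comparison.

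**TABLE 1.** Complex behavior in learning dynamics.

| Work | Games | Time | Behavior |
|---|---|---|---|
| [6], [7] | potential | discrete, large steps | chaos of interval maps |
| [11], [12] | general matrix | continuous | simulation on a subspace |
| This article | two agents, common 0/1 reward | continuous | any flow with at most one rest point (nondegenerate), approximated on a fully mixed attractor |

Realizing prescribed dynamics within a restricted class of equations goes back to Smale [15]. Fiedler and Poláčik [16] obtain complicated dynamics from a gradient system with one nonlocal term, and Kozlov and Vakulenko [17] treat Lotka–Volterra systems. Maass, Joshi and Sontag [18] show that a fading memory with feedback can simulate scalar equations of any order. We use this last idea, together with derivative embeddings [19], transverse feedback [20] and Carleman linearization [21]. The new tasks are to produce the feedback from the normalization in WRFMR, and to stabilize a manifold under the sign constraint that our fully mixed construction imposes.

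## III. PRELIMINARIES

### A. COOPERATIVE REPEATED GAMES

A game is a nonzero matrix $A\in\{0,1\}^{m_1\times m_2}$. Both agents receive $A_{jk}$ when they choose actions $j$ and $k$. Their strategies are probability vectors $x$ and $y$, called *fully mixed* if all entries are positive. The probability of an optimal joint action is $F=x^TAy$.

We write $\mathbf 1$ for the all-ones vector, $|\cdot|$ for the Euclidean norm, and
$$H(x)=\operatorname{diag}(x)-xx^T .$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

### B. ATTRACTING MANIFOLDS

A compact invariant $C^2$ manifold $\Lambda$ of a vector field is *normally attracting* if there are $\rho\ge0$ and $\nu>2\rho$ with two properties. On $T\Lambda$, the linearized flow has norm at most $Ce^{\rho|t|}$ for all $t$. On the quotient by $T\Lambda$, it has norm at most $Ce^{-\nu t}$ for $t\ge0$. Such a manifold attracts an open neighborhood.

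A *target* consists of a closed connected smooth manifold $\Sigma$ of dimension $n\ge1$, a smooth vector field $X$, a point $\sigma_0\in\Sigma$ and an accuracy $\delta>0$. A field $Y$ with initial state $o$ *realizes* the target if there is a $C^2$ embedding $\iota$ of $\Sigma$ such that:

1. $\Lambda=\iota(\Sigma)$ is invariant and normally attracting.
2. The pullback of $Y$ to $\Sigma$ is a positive constant multiple of a field $X'$ with $\|X'-X\|_{C^1}<\delta$.
3. The trajectory from $o$ is asymptotic to the trajectory from $\iota(\sigma')$, for some $\sigma'$ at distance less than $\delta$ from $\sigma_0$.

We use the following standard facts.

**Lemma 1:** Let $(R,o')$ realize a target, and let $\mathcal K$ be the union of $\Lambda$ and the forward orbit of $o'$.

(a) If $Y$ is sufficiently $C^2$-close to $R$ near $\mathcal K$, and $o$ is sufficiently close to $o'$, then $(Y,o)$ realizes the target. Its set $\mathcal K$ lies near the old one.

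(b) Let $Y_\epsilon$ be a smooth family, and let $L\supset\mathcal K$ be a smooth manifold of rest points of $Y_0$. Suppose that along $\mathcal K$ the eigenvalues transverse to $L$ have negative real parts. Suppose that $R$ is the *reduced field*, that is, the projection of $\partial_\epsilon Y_\epsilon|_{\epsilon=0}$ onto $TL$ along the range of $DY_0$. If the $Y_0$-orbit of $o$ converges to $o'$, then $(Y_\epsilon/\epsilon,o)$ realizes the target for all small $\epsilon>0$.

(c) Let $R$ be the restriction of $Y$ to an invariant submanifold. If variations transverse to that submanifold decay along $\Lambda$ at a rate greater than $2\rho$, then $(Y,o')$ realizes the target.

In (a) and (b), the new manifold and tangential rate can be taken arbitrarily close to $\Lambda$ and $\rho$.

*Proof:* Part (a) is the persistence theorem for normally hyperbolic manifolds and their stable fibers [23, Theorem 4.1], combined with continuous dependence over a finite time.

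For (b), Fenichel's theorem [24, Theorem 9.1] gives a slow manifold near $\mathcal K$ on which $Y_\epsilon/\epsilon\to R$ in $C^2$. Its stable fibers depend continuously on $\epsilon$. After a fixed time, the $Y_\epsilon$-orbit of $o$ lies in a fiber whose base point tends to $o'$. Apply (a) on the slow manifold and then (c), since the transverse rate of $Y_\epsilon/\epsilon$ is at least $c/\epsilon$.

Part (c) is variation of constants for a block triangular linear system. ∎

## IV. WRFMR DYNAMICS FOR TWO COOPERATIVE AGENTS

### A. FORMULATION OF THE MEAN DYNAMICS

In WRFMR, agent 1 plays with probabilities $x_j\propto e^{Q_j/T}$ and updates
$$Q\leftarrow Q+\alpha\Big[(1-\beta)\frac{f}{\mathbf 1^Tf}-\beta x\Big].\tag{1}$$
The estimates $f_j$ lie in $[0,1]$. Once a reward of 1 has been seen, playing $j$ and receiving $r$ changes $f_j$ by $\alpha_l(r-f_j)$ and leaves the other estimates fixed. Initially $Q=f=0$, and we read the quotient as zero while $f=0$. Agent 2 does the same.

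As in [1], the mean dynamics replace $f$ by the true success probabilities $Ay$. One play corresponds to time $\alpha/T$. With $Z_1=\mathbf 1^TAy$ and $Z_2=\mathbf 1^TA^Tx$, this gives
$$\dot x=H(x)\Big[(1-\beta)\frac{Ay}{Z_1}-\beta x\Big],\qquad \dot y=H(y)\Big[(1-\beta)\frac{A^Tx}{Z_2}-\beta y\Big].\tag{2}$$
The initial state $Q=0$ corresponds to the uniform strategies.

The following standard argument shows that non-convergence needs both modifications.

**Proposition 1:** Every fully mixed trajectory of (2) converges if $\beta=0$. The same holds for every $\beta\in[0,1)$ if $Z_1$ and $Z_2$ are both replaced by 1, or both replaced by $F$.

*Proof:* Use the coordinates $2\sqrt{x_j}$ and $2\sqrt{y_k}$ on a product of spheres. The last two systems are gradient ascent for
$$(1-\beta)F-\tfrac\beta2(|x|^2+|y|^2)\quad\text{and}\quad(1-\beta)\log F-\tfrac\beta2(|x|^2+|y|^2).$$
In the second of these, $F$ stays bounded away from zero. For $\beta=0$, the system is gradient ascent for $F$ with the two blocks multiplied by $1/Z_i\in[1/m_i,1/F(0)]$. In each case an analytic function increases, and the angle between the velocity and its gradient is bounded away from $\pi/2$. Bounded trajectories with this property converge [25]. ∎

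From now on, fix $\beta\in(0,1/2)$ and put
$$\lambda=\frac{\beta}{1-\beta}\in(0,1),\qquad\lambda'=\frac1\lambda-1>0 .$$

### B. ANALYSIS OF THE FULLY MIXED ATTRACTORS

**Theorem 1:** In every game, any two fully mixed rest points of (2) are joined by a path of fully mixed rest points.

*Proof:* Put $M_i=I+(\lambda'/m_i)\mathbf 1\mathbf 1^T$. A fully mixed point is at rest exactly when both brackets in (2) are multiples of $\mathbf 1$. The entries of each bracket sum to $1-2\beta$, so the condition is
$$Ay=\lambda Z_1M_1x,\qquad A^Tx=\lambda Z_2M_2y.\tag{3}$$
It suffices that the two sides of each equation be proportional, because summing the entries determines the factor.

Let $(x',y')$ be another such point, with normalizers $Z_1',Z_2'$. The numbers $k_1=x^TM_1x'$ and $k_2=y^TM_2y'$ are positive. Evaluating each of $x'^TAy$ and $x^TAy'$ in two ways gives $Z_1k_1=Z_2'k_2$ and $Z_1'k_1=Z_2k_2$. Hence $Z_1Z_2=Z_1'Z_2'$. For $t\in[0,1]$, take
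$$x_t=(1-t)x+tx',\qquad y_t\propto(1-t)\,y/Z_1+t\,y'/Z_1' .$$
Then $Ay_t\propto M_1x_t$, and the identity just proved gives $A^Tx_t\propto M_2y_t$. ∎

**Theorem 2:** Let $\beta\in(0,1/2)$, and let $X$ be a smooth vector field with nondegenerate zeros on a closed connected manifold $\Sigma$.

(a) Suppose that $X$ has at most one zero. For every $\sigma_0$ and $\delta$ there is a symmetric 0/1 matrix $A$ such that (2), started at $Q=0$, realizes the target on a manifold of fully mixed strategies. Every action of this game belongs to an optimal joint action. Nevertheless, from every fully mixed start,
$$\limsup_{t\to\infty}\frac1t\int_0^tF\,dt'<\delta.\tag{4}$$

(b) Suppose that $X$ has at least two zeros. For all sufficiently small $\delta$, no two-agent game realizes the target on a manifold of fully mixed strategies, from any start.

*Proof of (b):* For small $\delta$, the field $X'$ has at least two isolated zeros. Since $\Lambda$ attracts a neighborhood, their images are isolated rest points of (2). This contradicts Theorem 1. ∎

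Part (a) is proved in the next four subsections. We realize the target successively by a scalar equation, a triangular system, a single population of action types, and a 0/1 game. The parameters of each stage are fixed before the next stage begins.

### C. A SCALAR EQUATION WITH A SIGN CONSTRAINT

The normalization will supply a feedback signal that is a time derivative. We therefore need a scalar equation that can be solved for the unknown function in terms of its derivatives. The hypothesis on the zeros is used here. We write $X\psi$ for the derivative of $\psi$ along $X$.

**Lemma 2:** Let $X$ be as in Theorem 2(a), and put $d=2n+2$. After an arbitrarily small change of $X$, there are smooth functions $\psi$ on $\Sigma$ and $G$ on $\mathbb R^d$ with the following properties.

(i) The map $(X\psi,\dots,X^{d-1}\psi)$ is an embedding.

(ii) The map $J=(\psi,X\psi,\dots,X^{d-1}\psi)$ carries $X$ to the restriction of
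$$\dot z_i=z_{i+1}\quad(0\le i<d-1),\qquad\dot z_{d-1}=G(z)\tag{5}$$
to $J(\Sigma)$, and this manifold is normally attracting.

(iii) The derivative $\partial G/\partial z_0$ does not vanish on $J(\Sigma)$.

*Proof:* If $X$ has a zero, perturb $X$ so that the zero is hyperbolic with simple eigenvalues, and let $s_0$ be the sign of $\det(-DX)$ there. Otherwise let $s_0=1$.

*Step 1: an open set that meets every orbit.* Given $\psi$, let $U$ be the open set on which $d\psi,\dots,d(X^{n-1}\psi)$ are independent and
$$d(X^n\psi)+\sum_{i<n}c_i\,d(X^i\psi)=0\quad\text{with}\quad s_0c_0>0.\tag{6}$$
We choose $\psi$ so that $U$ meets every forward orbit.

At the zero, $d(X^i\psi)=d\psi\,(DX)^i$. Choose $d\psi$ cyclic for $DX$. By the Cayley–Hamilton theorem, $c_0=\det(-DX)$, so $U$ contains a small closed ball $O$ about the zero. By hyperbolicity, a forward orbit that stays in $O$ converges to the zero. If there is no zero, let $O$ be empty.

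By compactness, there are finitely many closed transversal discs outside $O$ such that every forward orbit meets the interior of $O$ or of a disc. The discs can be made disjoint, as in [22]. To do so, treat them in turn. Cover each by small subdiscs, and move these forward by distinct small times so that they miss the earlier discs. This is possible because an orbit meets a compact transversal disc at a discrete set of times.

Around the discs take disjoint thin flow boxes, with coordinates $(t,\zeta_2,\dots,\zeta_n)$ and $X=\partial_t$. In each box put
$$\psi=e^{-s_0t}+\sum_{i=2}^n\zeta_ie^{-it},$$
where $i$ is the integer index. The first partial derivatives of $\psi$ form a basis of solutions of $(\partial_t+s_0)\prod_{i=2}^n(\partial_t+i)$. Thus (6) holds with $c_0=s_0\,n!$. Extend $\psi$ smoothly to $\Sigma$. A compact subset of $U$ now meets every forward orbit, so the property survives small smooth changes of $\psi$.

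*Step 2: the embedding.* Perturb $\psi$ within a finite-dimensional space of functions whose $d$-jets at any two distinct points can be prescribed. Polynomials of high degree on an ambient Euclidean space will do.

Of two distinct points, at least one is not a zero of $X$. Equality of the map in (i) at the two points therefore imposes $d-1=2n+1$ independent affine conditions on the perturbation. Pairs of points have dimension $2n$, so almost every perturbation gives an injective map.

Away from the zero, annihilating a unit tangent vector $v$ also imposes $2n+1$ independent conditions, because the operators $\partial_v\partial_t^i$ are independent in a flow box. Unit tangent vectors have dimension $2n-1$, so almost every perturbation gives an immersion there. At the zero, the map is an immersion because $d\psi$ is cyclic and $DX$ is invertible. This proves (i).

*Step 3: the feedback.* By (i), there is a smooth $G_0(z_1,\dots,z_{d-1})$ with $G_0\circ J=X^d\psi$. Let $\mathcal E$ be the quotient bundle $\mathbb R^d/TJ(\Sigma)$, of rank $l=d-n$. Again by (i), the class $\bar e$ of $\partial/\partial z_0$ in $\mathcal E$ never vanishes.

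For any smooth section $k$ of $\mathcal E^*$, there is a $G$ that equals $G_0$ on $J(\Sigma)$ and has $dG=dG_0+k$ there. Then $\partial G/\partial z_0=k(\bar e)$. We impose
$$s_0\,k(\bar e)<0.\tag{7}$$
This condition is convex and can be met at every point.

A variation of (5) has the form $(\xi,\dot\xi,\dots,\xi^{(d-1)})$. Over $U$, put $q=\xi^{(n)}+\sum_{i<n}c_i\xi^{(i)}$. By (6), $q$ vanishes identically for tangent variations. Hence $q,\dot q,\dots,q^{(l-1)}$ are linear coordinates on $\mathcal E$, and they do not depend on $k$. The next derivative $q^{(l)}$ is $k$ plus a fixed linear form on $\mathcal E$. For any positive function $\Gamma$ we may therefore choose $k$ over $U$ so that
$$\sum_{i=0}^l\binom li\Gamma^{l-i}q^{(i)}=0.\tag{8}$$
Evaluating (8) on $\partial/\partial z_0$ gives
$$k(\bar e)=-\sum_{i=0}^l\binom li\Gamma^{l-i}X^ic_0 .$$
So (7) holds on any compact subset of $U$ once $\Gamma$ is large.

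Choose a smooth $\chi:\Sigma\to[0,1]$ with compact support in $U$, equal to 1 on an open set that meets every forward orbit. By compactness, every orbit segment of length $t$ spends time at least $ct-C$ in $\{\chi=1\}$. For constants $\Gamma_1\ge\Gamma_0$, set
$$1/\Gamma=(1-\chi)/\Gamma_0+\chi/\Gamma_1 .$$
Then $\Gamma\ge\Gamma_0$ and $|X\Gamma|/\Gamma^2\le C/\Gamma_0$. The vector $\tilde q=(q^{(i)}/\Gamma^i)_{i<l}$ satisfies
$$\dot{\tilde q}=\Gamma\big(\mathcal C+O(1/\Gamma_0)\big)\tilde q,$$
where $\mathcal C$ is the companion matrix of $(t+1)^l$. Let $V$ be a quadratic Lyapunov function for $\mathcal C$, evaluated at $\tilde q$. Fix $\Gamma_0$ so large that (7) and $\dot V\le-c\Gamma V$ hold near the support of $\chi$, for every $\Gamma_1$.

Off that support, $k$ and $V$ do not depend on $\Gamma_1$. Extend them to all of $\Sigma$ by a fixed partition of unity, preserving (7) and positive definiteness. Then $\dot V\le CV$ everywhere and $\dot V\le-c\Gamma_1V$ on $\{\chi=1\}$, with constants independent of $\Gamma_1$. The normal decay rate therefore tends to infinity with $\Gamma_1$, while the tangential rate is fixed. This proves (ii) and (iii). ∎

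### D. A TRIANGULAR SYSTEM

**Lemma 3:** The target is realized, from $(\theta,a)=(0,0)$, by a system on $\mathbb R^K\times(-1,1)$ of the form
$$\dot\theta=b+S\theta+av\,N\theta,\qquad\dot a=(1-a^2)v,\qquad v=v_0+h^T\theta+\gamma a,\tag{9}$$
where $S$ is lower triangular and $N$ is strictly lower triangular.

*Proof: Step 1: a filter with feedback.* Extend the chain to $\dot z_{d-1}=z_d$, and regard $\dot z_d$ as an input. System (5) is the motion on the hypersurface $L=\{z_d=G\}$.

Fix $\mu>2\rho$. For a polynomial $\sum p_it^i$, write $[\sum p_it^i]=\sum p_iz_i$. Define coordinates
$$u_j=[t(t+\mu)^{d-j}]\quad(1\le j\le d),\qquad-\tfrac12\log(1-a^2)=[(t+\mu)^d]+C .$$
Here $C$ is large enough that $a\in(0,1)$ is defined near the copy of $\Sigma$. With a new input $v$, the chain becomes
$$\dot a=(1-a^2)v,\qquad\dot u_1=-\mu u_1+av,\qquad\dot u_j=-\mu u_j+u_{j-1}\quad(j\ge2).\tag{10}$$

The vector $u$ is an invertible linear function of $(z_1,\dots,z_d)$. By (iii), the projection of $L$ to $u$ is a local diffeomorphism along the copy of $\Sigma$. By (i), it is injective on that copy. So $L$ is a graph $a=\varphi(u)$ nearby.

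The input acts along $a\,\partial/\partial z_d$, which is transverse to $L$. The derivative of $a-\varphi(u)$ in this direction has constant sign, since $\Sigma$ is connected. Put $v=\pm(a-\varphi(u))/\epsilon$, with the sign that makes $L$ attracting. The reduced field is (5). Apply Lemma 1(b), and then approximate $\varphi$ in $C^2$ by a polynomial, using Lemma 1(a).

Thus (10) realizes the target from some point $(u^0,a^0)$, with $v=\phi(u)+\gamma a$ and $\phi$ a polynomial. We still have $\mu>2\rho$.

*Step 2: making the feedback linear.* Let $\mathbf m(u)\in\mathbb R^K$ list the monomials $u_1^{k_1}\cdots u_d^{k_d}$ of degree at most $\max(1,\deg\phi)$. Order them by increasing $\sum jk_j$, so that $\mathbf m_0=1$. By (10),
$$\dot{\mathbf m}=(S_0+avN)\mathbf m .$$
Here $N$ is strictly lower triangular, and $S_0$ is lower triangular with diagonal entries $-\mu\sum k_j$. Write $\phi=h^T\mathbf m$ and consider
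$$\dot\theta=(S_0+avN)\theta,\qquad\dot a=(1-a^2)v,\qquad v=h^T\theta+\gamma a\tag{11}$$
on the invariant hyperplane $\theta_0=1$.

Let $u$ denote the degree-one entries of $\theta$. They satisfy (10), so the error $\theta-\mathbf m(u)$ satisfies the first equation of (11). Its entries of degree at most one vanish. The other entries obey a triangular system with diagonal at most $-2\mu$ and bounded coefficients along $\Lambda$, so they decay at rate at least $\mu$. By Lemma 1(c), system (11) realizes the target from $(\mathbf m(u^0),a^0)$.

*Step 3: the initial state.* Put $v'=\operatorname{artanh}a^0$. For a vector $b'$ with $b'_0=1$, let $Y_0$ be the field
$$\dot\theta=(1-\theta_0)(b'+av'N\theta),\qquad\dot a=(1-\theta_0)(1-a^2)v' .$$
Since $\dot\theta_0=1-\theta_0$, the hyperplane $\theta_0=1$ consists of transversally attracting rest points.

Along the orbit of $(0,0)$ we have $a=\tanh(v'\theta_0)\to a^0$. Using $\theta_0$ as time, we see that the limit of $\theta$ is $b'$ multiplied by a fixed unipotent lower triangular matrix. Choose $b'$ so that this limit is $\mathbf m(u^0)$, which is consistent with $b'_0=1$. The sum of $Y_0/\epsilon$ and (11) has the form (9), and Lemma 1(b) applies. ∎

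### E. A POPULATION OF ACTION TYPES

Let $w$ be a positive probability vector. Later, $w_i$ will be the fraction of an agent's actions that have type $i$. Put
$$W=\operatorname{diag}(w),\qquad M=W^{-1}+\lambda'\mathbf 1\mathbf 1^T,\qquad\text{so that}\quad\lambda w^TM=\mathbf 1^T .$$
For a symmetric matrix $E$, consider
$$\dot x=H(x)g,\qquad g=Ex+sMx,\qquad s=-\lambda w^TEx.\tag{12}$$
The formula for $s$ is equivalent to $w^Tg=0$. The term $sMx$ is what remains of the interaction between the normalization and the weight.

**Lemma 4:** For suitable $w$ and $E$, system (12) realizes the target in the open simplex, from $x=w$.

*Proof:* Take (9), and fix $\bar a<1$ such that $|a|<\bar a$ on its set $\mathcal K$. We choose small parameters $\eta$, $\kappa$ and $\epsilon$, in this order.

*Step 1: symmetric matrices.* Let $\Delta=\operatorname{diag}(1,\eta,\dots,\eta^{K-1})$. For a lower triangular matrix $R$, let $R^\eta$ be obtained by inserting the upper entries $R^\eta_{kj}=\eta^{2(j-k)}R_{jk}$ for $j>k$. Then $R^\eta\to R$ as $\eta\to0$, and $\Delta R^\eta\Delta^{-1}$ is symmetric. Set
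$$\hat S=\Delta S^\eta\Delta^{-1},\quad\hat N=\eta^{-1/2}\Delta N^\eta\Delta^{-1},\quad\hat b=\Delta b,\quad\hat h=\Delta^{-1}h,\quad\tau=\sqrt\eta/\lambda .$$
The matrix $\hat N$ has zero diagonal and is $O(\tau)$.

The types are the vectors $\omega\in\Omega=\{\pm1\}^K$ and two further types, $+$ and $-$. Their weights are
$$w_\omega=\frac{2^{-K}}{c_1\,(1+\frac12\omega^T\hat N\omega)},\qquad w_\pm=\frac\tau2,$$
where $c_1=1+O(\tau)$ makes the total equal to 1. Consider
$$\dot\theta=\hat b+\hat S\theta+\frac{c_1\tau}{c_1+\lambda'}\,av\,(I+\hat N)\theta,\qquad\dot a=(1-a^2)v,\qquad v=v_0+\hat h^T\theta+\gamma a.\tag{13}$$
The coefficient $c_1\tau/(c_1+\lambda')$ is $\sqrt\eta\,(1+o(1))$. Hence, in the coordinates $\Delta^{-1}\theta$, system (13) tends to (9) as $\eta\to0$. For small $\eta$ it realizes the target from $(0,0)$, within $|a|<\bar a$.

*Step 2: an attracting affine space.* Let $\kappa^3\le\tau$, and let $L$ be the affine space parametrized by
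$$x_\omega=(1-\kappa^3)2^{-K}(1+\kappa\,\theta^T\omega),\qquad x_\pm=\tfrac12\kappa^3(1\pm a).\tag{14}$$
Let $x^*$ be its point with $(\theta,a)=(0,0)$. Use the norm $\|z\|^2=z^TW^{-1}z$, and define a positive semidefinite matrix $P$ by
$$|z|_P^2=z^TPz=\min_{z'\in TL}\|z-(\mathbf 1^Tz)x^*-z'\|^2 .$$
It annihilates $L$ and $TL$. Since $x^*_\omega/w_\omega=1+O(\tau)$ and $0<x^*_\pm/w_\pm\le1$,
$$|w|_P^2\le\|w-x^*\|^2\le\tau+O(\tau^2).\tag{15}$$

Let $Y_0$ be (12) with $E=-P$. It vanishes on $L$. If $\mathbf 1^Tz=0$, then $z^TMx=z^TW^{-1}(x-w)$, and so
$$z^T\big(-Pz+\lambda(w^TPz)Mx\big)\le-|z|_P^2+\lambda\,|w|_P\,|z|_P\,\|z\|\,\|x-w\|.\tag{16}$$

We first check transverse stability where $\kappa\sum|\theta_j|\le1/2$ and $|a|\le\bar a$. At such a point, the left side of (16) is $\langle z,DY_0z\rangle_x$ for the inner product $\langle z,z'\rangle_x=\sum z_iz_i'/x_i$. The ratios $x_i/w_i$ are bounded above, so $\|x-w\|\le C$.

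Within each of the blocks $\Omega$ and $\{+,-\}$, these ratios differ by a factor bounded in terms of $\bar a$ alone. The space $TL$ is the direct sum of its parts in the two blocks. Suppose that $z$ is $\langle\cdot,\cdot\rangle_x$-orthogonal to $TL$. Comparing the two norms in each block gives $\|z\|\le C\|z-z'\|$ for all $z'\in TL$, that is, $\|z\|\le C|z|_P$. By (15), the right side of (16) is then negative for $z\ne0$ and small $\eta$, uniformly in $\kappa$. So the transverse eigenvalues have negative real parts.

Next we show that the $Y_0$-orbit of $w$ converges to $x^*$. The involution $\omega\mapsto-\omega$, $+\leftrightarrow-$ fixes $w$ and $x^*$, commutes with $Y_0$, and acts as $-1$ on $TL$. The orbit remains symmetric, so $|x-x^*|_P=\|x-x^*\|$ along it. Also $x_\pm\le1/2$, and $w_\omega\ge\tau$ for small $\eta$. Therefore
$$\|x-w\|^2\le\max_i x_i/w_i\le1/\tau .$$
Apply (16) with $z=x-x^*$ and use (15):
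$$\frac d{dt}\Big(-\sum_ix_i^*\log x_i\Big)=(x-x^*)^Tg\le-\big(1-\lambda\sqrt{1+O(\tau)}\big)\|x-x^*\|^2 .$$
Since $\lambda<1$, this proves convergence for small $\eta$. Now fix $\eta$.

*Step 3: the reduced field.* Because $\mathbf 1^Tx=1$, every quadratic polynomial on $L$ is the restriction of a quadratic form. Choose a symmetric $E_1$ such that, on $L$,
$$\tfrac12x^TE_1x=\kappa^2\big(\hat b^T\theta+\tfrac12\theta^T\hat S\theta\big)+\kappa^3\big(a(v_0+\hat h^T\theta)+\tfrac12\gamma a^2\big).$$
Averaging over $\omega$ in (14) gives
$$x^TMx=\lambda'+c_1(1-\kappa^3)^2\big(1+\kappa^2\theta^T(I+\hat N)\theta\big)+\kappa^6(1+a^2)/\tau .$$

Take $E=-P+\epsilon E_1$. The reduced field has the form $H(x)g$, where $g=E_1x-Pz+sMx$ for some $z$ and $s$, and $w^Tg=0$. Thus
$$\frac d{dt}\log x=g-(x^Tg)\mathbf 1 .$$
Pair this identity with $\partial x/\partial\theta_j$, with $\partial x/\partial a$ and with $w$. The unknown $Pz$ drops out, since it is orthogonal to $TL$ and to $x$. The pairing with $w$ reads
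$$x^TE_1x+s\,x^TMx=-\frac d{dt}\,w^T\log x .$$
After division by $\kappa^2$, $\kappa^3$ and 1 respectively, the three pairings become
$$\begin{aligned}(I+O(\kappa))\,\dot\theta&=\hat b+\hat S\theta+c_1s(I+\hat N)\theta+O(\kappa)+O(\kappa)s,\\ \frac{\dot a}{1-a^2}&=v+O(\kappa)s,\\ (c_1+\lambda'+O(\kappa))\,s&=\frac{\tau a\dot a}{1-a^2}+O(\kappa)+O(\kappa)\dot\theta .\end{aligned}$$

This is a linear system for $(\dot\theta,\dot a,s)$ whose coefficients are smooth in $(\theta,a,\kappa)$. At $\kappa=0$ it is nonsingular, and its solution is (13). The reduced field therefore tends to (13) in $C^2$ on compact sets. Choose $\kappa$ by Lemma 1(a), small enough that $\mathcal K$ lies in the region of Step 2. Then choose $\epsilon$ by Lemma 1(b). ∎

### F. CONSTRUCTION OF THE GAME

*Proof of Theorem 2(a): Step 1: two agents.* Take $w$ and $E$ from Lemma 4, and put $B=M+\epsilon E$ with a new small $\epsilon$. This matrix is symmetric, and its entries are positive because $\lambda'>0$. Consider
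$$\dot x=H(x)g(x,y),\qquad\dot y=H(y)g(y,x),\qquad g(x,y)=\frac{By}{\lambda w^TBy}-W^{-1}x.\tag{17}$$
At $\epsilon=0$ we have $g=W^{-1}(y-x)+\lambda'\mathbf 1$, so the diagonal $x=y$ consists of rest points. The transverse linearization is $-2H(x)W^{-1}$ on $\mathbf 1^\perp$, which has negative eigenvalues in the open simplex. The reduced field is (12). By Lemma 1(b), system (17) realizes the target from $(w,w)$.

As $\epsilon\to0$, the tangential rate $\rho$ of (17) tends to zero. On $\Lambda$, the numbers $g_i-x^Tg$ also tend to zero, while the ratios $x_i/w_i$ stay bounded below. Fix $\epsilon$ so that, for some $\nu>2\rho$,
$$g_i-x^Tg-x_i/w_i<-2\nu\quad\text{on }\Lambda\text{, for all }i,\tag{18}$$
and likewise for agent 2.

Multiplying $B$ by a positive constant does not change (17), so assume $\max B_{ij}<\min(1,\delta/2)$. Replace $w$ by a nearby rational vector $w_i=n_i/\bar n$. For a large prime $p$, replace $B_{ij}$ by $k_{ij}/p$, where $k_{ij}=\lfloor pB_{ij}\rfloor\ge1$. The realization and (18) persist by Lemma 1(a).

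*Step 2: rewards 0 and 1.* The actions of type $i$ form $n_i$ copies of $\mathbb F_p^2$. Each agent thus has $m=\bar np^2$ actions. An action $(r,t)$ of type $i$ and an action $(r',t')$ of type $j$ earn 1 exactly when
$$rr'+t+t'\in\{0,\dots,k_{ij}-1\}\pmod p .$$
The resulting matrix $A$ is symmetric. In each $p^2\times p^2$ block, every row and column has density $B_{ij}>0$. In particular, every action belongs to an optimal joint action.

Write $A=\bar A+A'$, where $\bar A$ equals $B_{ij}$ on each block. Expand the indicator above in the characters $\chi$ of $\mathbb F_p$. The coefficients have modulus at most 1. A nontrivial character contributes the tensor product of $(\chi(rr'))$ and $(\chi(t)\chi(t'))$, which has norm $\sqrt p\cdot p$. Different characters have orthogonal row spaces and orthogonal column spaces. Hence
$$\|A'\|_{\rm op}\le\bar n\,p^{3/2}.\tag{19}$$

Let $\tilde x,\tilde y$ denote strategies on actions, and multiply (2) by $m/\beta$. Strategies that are uniform within each type form an invariant set, which contains the uniform start. On this set, each action of type $i$ has probability $x_i/(mw_i)$, and $Z_1=m\,w^TBy$. The type probabilities $x,y$ therefore satisfy exactly (17).

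Consider variations $(\xi,\xi')$ that sum to zero within each type. They change neither the normalizers nor, to first order, the mean scores. Since the blocks have constant row and column sums, $A\xi'=A'\xi'$ also sums to zero within each type. These variations are thus preserved by the linearized flow. For an action $j$ of type $i$,
$$\dot\xi_j=\Big(g_i-x^Tg-\frac{x_i}{w_i}\Big)\xi_j+\frac{x_i}{w_i}\,\frac{(A'\xi')_j}{\lambda m\,w^TBy}.$$
By (19), the last term defines an operator of norm $O(p^{-1/2})$. By (18), the variations decay at rate at least $\nu$ for large $p$. Lemma 1(c) shows that (2) realizes the target from $Q=0$. All probabilities on $\Lambda$ are positive.

*Step 3: the reward.* Put $q=Q/T$. Along any fully mixed trajectory of (2),
$$\frac d{dt}\log\sum_je^{q_j}=(1-\beta)\frac F{Z_1}-\beta|\tilde x|^2 .$$
The logarithm is at least the mean of the $q_j$, which increases because $\sum_j\dot q_j=1-2\beta$. Since $Z_1\ge cp^2$, the upper time average of $|\tilde x|^2$ is $O(p^{-2})$. The same holds for $\tilde y$. By (19),
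$$F\le\delta/2+\bar np^{3/2}|\tilde x||\tilde y| .$$
The upper time average of $F$ is therefore at most $\delta/2+O(p^{-1/2})$, which gives (4). ∎

### G. CONSEQUENCES

**Corollary 1:** For every $\beta\in(0,1/2)$, there is a two-agent 0/1 game in which (2), started at $Q=0$, approaches a stable fully mixed limit cycle. There is another in which it approaches a fully mixed attractor carrying an Anosov flow of positive topological entropy.

*Proof:* Apply Theorem 2(a), with small $\delta$, to the rotation of a circle and to the geodesic flow of a closed hyperbolic surface. Neither field has a zero. Fields $C^1$-close to the second are Anosov and orbit equivalent to it [26], so they have positive entropy. ∎

By the Poincaré–Hopf theorem and Theorem 2(b), no field with nondegenerate zeros on the 2-sphere can be realized with arbitrary accuracy on a fully mixed manifold. The obstruction disappears if one adds a clock. For every smooth $X$, the field $X+\partial_t$ on $\Sigma\times S^1$ has no zero, so Theorem 2(a) applies to it.

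## V. THE SAMPLED ALGORITHM

We now return to (1), with sampled actions and estimated frequencies. Fix $T$ and a game from Theorem 2(a). Let $\mathcal K$ be the union of $\Lambda$ and the mean trajectory from $Q=0$.

**Theorem 3:** For all $\varepsilon,t_1>0$ there is $c_*>0$ with the following property. Let $\alpha_l\le c_*$ and $\alpha\le c_*\alpha_l$. With probability at least $1-e^{-c_*/\alpha_l}$, throughout the first $e^{c_*/\alpha_l}$ plays:

1. The strategies stay within $\varepsilon$ of $\mathcal K$.
2. On every stretch of at most $t_1T/\alpha$ plays, they stay within $\varepsilon$ of the solution of (2) that begins at the first state of the stretch.

*Proof:* Decrease $\varepsilon$ so that all action probabilities are at least some $p_0>0$ within $2\varepsilon$ of $\mathcal K$. Stop the process when statement 1 first fails.

There is $\zeta\in(0,1)$ such that both statements hold if $\alpha$ is small and all estimation errors are at most $2\zeta$ after mean time $\zeta$. Indeed, $Z_1,Z_2\ge1$, so (1) is then an Euler scheme for (2) with velocity error $O(\zeta+\alpha)$. Gronwall's inequality gives statement 2. For statement 1, take a small neighborhood of $\Lambda$. Choose a time after which the flow has carried its closure, and the initial state, into its interior. Then apply Gronwall's inequality on successive stretches of that length.

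It remains to bound the errors. A reward of 1 occurs in the first $\lceil1/\alpha_l\rceil$ plays, except with probability at most $e^{-p_0^2/\alpha_l}$. Suppose that it does. For a fixed action $j$ and a later play $k$, let $e_k=f_j-(Ay)_j$ and $V_k=\exp(\zeta e_k/\alpha_l)$. Set $V_k=0$ after the stopping time.

Action $j$ is chosen with probability at least $p_0$. In that case the error changes by $\alpha_l(\xi-e_k)$, where $\xi$ is centered and takes values in an interval of length 1. In all cases the motion of $y$ adds $O(\alpha)$. If $e_k\ge\zeta$, Hoeffding's lemma gives
$$\mathbb E[V_{k+1}\mid\text{past}]\le e^{C\alpha/\alpha_l}\big(1-p_0+p_0e^{-\zeta^2/2}\big)V_k\le(1-c)V_k,$$
provided that $\alpha/\alpha_l$ is small. If $e_k<\zeta$, then $V_{k+1}\le Ce^{\zeta^2/\alpha_l}$.

Since $V_k\le e^{1/\alpha_l}$ always, it follows that $\mathbb EV_k\le Ce^{\zeta^2/\alpha_l}$ for $k\ge C/\alpha_l$. By Markov's inequality, the probability that the process has not stopped before play $k$ and $e_k>2\zeta$ is at most $Ce^{-\zeta^2/\alpha_l}$. The same argument applies to $-e_k$ and to agent 2.

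The first $C/\alpha_l$ plays take mean time $O(\alpha/\alpha_l)$, which is at most $\zeta$ for small $c_*$. A union bound over the actions and the first $e^{c_*/\alpha_l}$ plays completes the proof. ∎

For example, take the first game of Corollary 1 and $\alpha=\alpha_l^2$. With probability tending to 1 as $\alpha_l\to0$, the algorithm travels around the limit cycle a number of times that is exponential in $1/\alpha_l$.

## VI. CONCLUSION

The relative frequency and the weight in WRFMR each preserve convergence of the mean dynamics, but their combination does not. For every constant $\beta\in(0,1/2)$, a flow with nondegenerate rest points can be approximated on a fully mixed, normally attracting manifold of a two-agent 0/1 game exactly when it has at most one rest point. Convergence of the mean dynamics in all games therefore cannot be obtained by fixing a small positive weight. By Proposition 1, it is restored by eventually setting $\beta=0$, as the stochastic-game experiments of [1] do, or by dividing by $\sum_jx_jf_j$ in place of $\sum_jf_j$. We do not claim that the limit is then optimal.

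Our construction gives no useful bound on the number of actions, and it does not show how common these attractors are. Finding the smallest game with a stable cycle for a given weight remains open.

## REFERENCES

[1] H. Liu, Z. Zhang, and D. Wang, "WRFMR: A multi-agent reinforcement learning method for cooperative tasks," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2020.3040985.

[2] S. Kapetanakis and D. Kudenko, "Reinforcement learning of coordination in cooperative multi-agent systems," in *Proc. AAAI*, 2002.

[3] Z. Zhang, D. Zhao, J. Gao, D. Wang, and Y. Dai, "FMRQ—A multiagent reinforcement learning algorithm for fully cooperative tasks," *IEEE Trans. Cybern.*, vol. 47, 2017.

[4] V. Losert and E. Akin, "Dynamics of games and genes: Discrete versus continuous time," *J. Math. Biol.*, vol. 17, 1983.

[5] P. Coucheney, B. Gaujal, and P. Mertikopoulos, "Penalty-regulated dynamics and robust learning procedures in games," *Math. Oper. Res.*, vol. 40, 2015.

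[6] G. Palaiopanos, I. Panageas, and G. Piliouras, "Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos," in *Proc. NIPS*, 2017.

[7] J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, and G. Piliouras, "Natural invariant measures for chaotic game dynamics: Finding order in chaos," arXiv:2607.21805, 2026.

[8] "Does regret matching converge in potential games?" arXiv:2612.30801, 2026.

[9] E. Akin, "Hopf bifurcation in the two locus genetic model," *Mem. Amer. Math. Soc.*, no. 284, 1983.

[10] "Constant selection on haplotypes can maintain genetic diversity and lead to cycles and chaos," arXiv:2612.27555, 2026.

[11] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," in *Proc. COLT*, 2021.

[12] G. P. Andrade, R. Frongillo, and G. Piliouras, "No-regret learning in games is Turing complete," arXiv:2202.11871, 2022.

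[13] L. Flokas, E. V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, and G. Piliouras, "No-regret learning and mixed Nash equilibria: They do not mix," in *Proc. NeurIPS*, 2020.

[14] G. Piliouras, I. Gemp, S. Liu, and L. Marris, "Paradoxes of game theoretic equilibria and price of anarchy," arXiv:2607.11752, 2026.

[15] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, 1976.

[16] B. Fiedler and P. Poláčik, "Complicated dynamics of scalar reaction diffusion equations with a nonlocal term," *Proc. Roy. Soc. Edinburgh A*, vol. 115, 1990.

[17] V. Kozlov and S. Vakulenko, "On chaos in Lotka–Volterra systems: An analytical approach," *Nonlinearity*, vol. 26, 2013.

[18] W. Maass, P. Joshi, and E. D. Sontag, "Computational aspects of feedback in neural circuits," *PLoS Comput. Biol.*, vol. 3, 2007.

[19] F. Takens, "Detecting strange attractors in turbulence," in *Lecture Notes in Math.*, vol. 898, Springer, 1981.

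[20] A. Banaszuk and J. Hauser, "Feedback linearization of transverse dynamics for periodic orbits," *Syst. Control Lett.*, vol. 26, 1995.

[21] T. Carleman, "Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires," *Acta Math.*, vol. 59, 1932.

[22] R. Bowen and P. Walters, "Expansive one-parameter flows," *J. Differential Equations*, vol. 12, 1972.

[23] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*, Lecture Notes in Math., vol. 583, Springer, 1977.

[24] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.

[25] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

[26] D. V. Anosov, "Geodesic flows on closed Riemannian manifolds of negative curvature," *Proc. Steklov Inst. Math.*, vol. 90, 1967.
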